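\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{American puts in the rough Bergomi model with $|\rho|<1$:\\ the Euler scheme attains every weak rate below $\min(3H+\frac12,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discretization error of the American put price in the rough Bergomi model with Hurst parameter $H<1/2$ and correlation $|\rho|<1$. For the Euler scheme with $J$ steps, exactly sampled volatility and exercise at all grid points, we prove that the error is $O(J^{-\gamma+\varepsilon})$ for every $\varepsilon>0$, uniformly in the spot price. Here $\gamma=\min(3H+\frac12,1)$ if $\rho\ne0$, and $\gamma=1$ if $\rho=0$. These are the weak rates known for polynomial European payoffs, whereas a pathwise estimate only gives the rate $H$. The proof combines a local error bound in total variation with a multiscale analysis near the exercise boundary. As a consequence, primal and dual bounds for the simulated model become bounds for the continuous-time price. For $H<1/6$, $\rho\neq0$ and zero interest rate, we show that the exponent cannot be improved.
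\end{abstract}

\section{Introduction}

Rough volatility models describe equity markets by a volatility process with memory, a standard example being the rough Bergomi model of Bayer et al.\ \cite{BFG}. These models have no finite-dimensional Markovian state, and so American options are priced by simulation, see Bayer et al.\ \cite{BTW} and Gouden\`ege et al.\ \cite{GMZ}. Bayer, Pelizzari and Schoenmakers \cite{BPS} used signatures to construct both exercise rules and dual martingales, and obtained price intervals of a few percent. These were narrowed to about one percent in Bayer et al.\ \cite{BPZ}.

When the paths come from a time-stepping scheme, such an interval encloses the value of the simulated model. In this paper we ask how far that value is from the true price
\begin{equation}\label{eq:y0}
y_0=\sup_{\tau\le T}E\big[e^{-r\tau}(K-S_\tau)^+\big].
\end{equation}
Write $y_0^J$ for the value of the put in the Euler scheme with $J$ steps. A pathwise comparison gives $|y_0-y_0^J|=O(J^{-H})$, and we are not aware of a better published rate. This says very little for realistic parameters. The finest grid in \cite[Section 4.2]{BPS} has $J=600$, and for their choice $H=0.07$ we get $J^{-H}\approx0.64$.

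For European payoffs much more is known. The weak rate $H+\frac12$ was obtained for linear volatility functions in Bayer et al.\ \cite{BHT,BFN}. Gassiat \cite{Gas} discovered the rate $\min(3H+\frac12,1)$, for linear volatility or cubic payoffs. Friz et al.\ \cite{FSW} proved it for all polynomial payoffs, together with a lower bound and the rate $1$ in the uncorrelated case. Bonesini et al.\ \cite{BJP} reached five times differentiable payoffs of the driftless log-price, and Alfonsi and Kebaier \cite{AK} treated mean-reverting models. For early exercise, Chevalier et al.\ \cite{CPZ} proved convergence under kernel approximations in the Volterra Heston model.

The European arguments do not apply to \eqref{eq:y0}. They differentiate the value function several times, while already the second derivative of an American put jumps at the exercise boundary. Moreover, their gain over $H+\frac12$ comes from a cancellation in expectation. Pathwise, even the integrated variance is approximated only to order $H+\frac12$, and an exercise rule might exploit this error. For the binomial approximation of the Black--Scholes model, Lamberton \cite{Lam} obtained a nearly optimal rate from fine properties of the free-boundary problem. In our setting that problem is infinite-dimensional and degenerate.

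Our main result, Theorem \ref{thm:main}, shows that early exercise nevertheless does not lower the exponent. For $H<1/2$, $|\rho|<1$, exactly sampled volatility and every $\varepsilon>0$,
\begin{equation}\label{eq:gamma}
|y_0-y_0^J|\le CKJ^{-\gamma+\varepsilon},\qquad
\gamma=\begin{cases}\min(3H+\frac12,1),&\rho\neq0,\\ 1,&\rho=0.\end{cases}
\end{equation}
In the example above $J^{-\gamma}\approx0.01$. Corollary \ref{cor:bounds} draws the consequence for primal and dual bounds of the type computed in \cite{BPS}.

The first ingredient, in Section \ref{sec:block}, is a European estimate on a single time block. It holds in total variation, jointly for the log-price and for enough Gaussian coordinates to describe the future volatility. The telescoping argument goes back to Talay and Tubaro \cite{TT}, and the treatment of irregular test functions to Bally and Talay \cite{BT}. The cancellation behind the exponent is the one found in \cite{Gas,FSW}.

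In Section \ref{sec:stopping} we turn to optimal stopping. Let $U$ denote the value of the put minus the proceeds of immediate exercise. We show by couplings that $\partial_xU$ is comparable to $\sqrt U$ near the exercise boundary, up to factors $J^{\varepsilon}$. This is a version of the quadratic growth and non-degeneracy estimates for obstacle problems, see Caffarelli \cite{Caf}. Hence a put with $U\approx\ell$ behaves like a European claim of size $\ell$ for a time close to $\ell$. With step size $h$, the scheme makes an error of order $(h/\ell)^\gamma\ell\lesssim h^\gamma$ on such a block. Few blocks occur on each scale, because the put is likely to be exercised soon afterwards. This choice of blocks resembles the walk on spheres of Muller \cite{Mul}.

Finally, in Section \ref{sec:sharp} we prove a matching lower bound for $H<1/6$, $\rho\ne0$ and $r=0$, in which case the put is in effect European. We do not prove a lower bound for $r>0$. Nor do we cover $|\rho|=1$, or approximate sampling of the volatility as in the hybrid scheme.

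\subsection{Notation}

We put $h=T/J$, call the multiples of $h$ \emph{grid times}, and let $\fl s$ be the last grid time not exceeding $s$. We may assume that $h$ is small. Constants $C$, and those hidden in $\lesssim$, depend only on the model parameters and on auxiliary exponents. They never depend on $J$, the spot or the strike. We write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(h^n)$ for every $n$. We set $L=h^{-\varepsilon}$. A statement containing $L$ is claimed w.o.p.\ for every fixed $\varepsilon>0$, so that fixed powers of $L$ can be renamed $L$. Following Erd\H os et al.\ \cite{EKY}, we write $\xi\prec a$ for $|\xi|\le La$. A quantity is \emph{negligible} if it is $\prec h^n$ for all $n$.

Markov's inequality gives two rules that we use freely. First, if $\|\xi\|_{L^p}\le C_pa$ for all $p$, then $\xi\prec a$. Second, if $A$ holds w.o.p., then $P_t(A^c)$ is negligible, so $A^c$ can be ignored in conditional expectations of bounded variables. All estimates are meant to hold simultaneously for all grid times, starting points $x$ and stopping times. For grid times this is a union bound, and the exceptional events will not depend on $x$ or on the stopping time.

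\section{Weak approximation on a single block}\label{sec:block}

In this section we introduce the model and prove the European estimate on which the rest of the paper is based.

\subsection{The model and its discretization}

Let $W,W^\perp$ be independent Brownian motions with augmented filtration $\mathbb F=(\mathcal F_t)$. Put $B=\rho W+\bar\rho W^\perp$, where $\bar\rho=\sqrt{1-\rho^2}$. The volatility is
\[
\sigma_t=\zeta(t)e^{V_t},\qquad V_t=\int_0^tG(t-s)\,dW_s,\qquad G(s)=\nu s^{H-1/2}1_{\{s>0\}}.
\]
The following is assumed throughout.

\begin{assumption}\label{ass}
We have $H\in(0,\frac12)$, $\nu>0$, $|\rho|<1$ and $r\ge0$. The function $\zeta$ is positive and continuous on $[0,T]$ and $C^1$ on $(0,T]$, with $|\zeta'(t)|\le Ct^{\beta-1}$, where $\beta:=H/2$.
\end{assumption}

The rough Bergomi model with a positive $C^1$ forward variance curve $\xi_0$ corresponds to $\nu=\eta\sqrt{H/2}$ and $\zeta(t)^2=\xi_0(t)\exp(-\eta^2t^{2H}/2)$. The price is $S_t=S_0e^{X_{0,t}}$, where
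\[
X_{t,s}=r(s-t)+\int_t^s\sigma_u\,dB_u-\frac12\int_t^s\sigma_u^2\,du .
\]
The Euler scheme $X^h,S^h$ is obtained by replacing $\sigma_u$ with $\sigma_{\fl u}$. As in Viens and Zhang \cite{VZ}, the memory is carried by the curve
\[
f_t(s)=\zeta(t+s)\exp\Big(\int_0^tG(t+s-u)\,dW_u\Big),\qquad 0\le s\le T-t .
\]
Given $\mathcal F_t$, the future is a model driven by $B'$ with volatility $f_t(s)e^{V'_s}$, where $(V',B')$ is an independent copy of $(V,B)$.

\begin{lemma}\label{lem:moments}
The variables $\sup_s\big(f_t(s)+1/f_t(s)+s^{1-\beta}|f_t'(s)|\big)$ are bounded in every $L^p$, uniformly in $t$. Moreover $\|\sigma_s-\sigma_t\|_{L^p}\lesssim|s-t|^\beta$, and for grid times $t<s$,
\begin{equation}\label{eq:strong}
\sup_{u\in[t,s]}|X_{t,u}|\prec\sqrt{s-t},\qquad \sup_{u\in[t,s]}|X^h_{t,u}-X_{t,u}|\prec h^\beta\sqrt{s-t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N(s)$ be the Wiener integral in $f_t(s)$. The Gaussian variable $N''(s)$ has standard deviation $\lesssim s^{H-2}$, and
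\[
s^{1-\beta}|N'(s)|\le T^{1-\beta}|N'(T)|+\int_0^Tu^{1-\beta}|N''(u)|\,du .
\]
Since $\beta<H$, the right side has Gaussian tails, uniformly in $t$. So does $\sup_s|N(s)|$, because $N(0)=V_t$. This proves the first claim. The others follow from $\|V_s-V_t\|_{L^2}\lesssim|s-t|^H$ and the Burkholder--Davis--Gundy (BDG) inequality.
\end{proof}

\subsection{An estimate in total variation}\label{sec:TV}

We now work on a rescaled block $[0,3]$. In this subsection only, $\fl s$ refers to a grid of mesh $d=1/n$, the constant $\nu$ in $G$ is replaced by any number in $(0,\nu T^H]$, and $\sigma_s=g(s)e^{V_s}$ for a deterministic $g>0$ with
\[
g(s)+1/g(s)+s^{1-\beta}|g'(s)|\le\Lambda .
\]
Let $\vartheta\in[0,\sqrt T]$. For $t\in[0,1]$ put $[u]=\fl u$ if $u<t$ and $[u]=u$ otherwise, and define
\[
X^t=\int_0^3\sigma_{[u]}\,dB_u-\frac\vartheta2\int_0^3\sigma_{[u]}^2\,du .
\]
Thus $X^t$ follows the scheme until time $t$ and the exact model afterwards. Let $\varphi=(\varphi_0,\dots,\varphi_{m-1})$ be the orthonormal Legendre polynomials on $[0,2]$, extended by zero. Set $\xi=\int_0^2\varphi\,dW$ and $\omega=(W_s-W_2)_{s\in[2,3]}$.

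\begin{proposition}\label{prop:TV}
For every $t\in[0,1]$ and every measurable $\Psi$ with $|\Psi|\le1$,
\[
\big|E\Psi(X^t,\xi,\omega)-E\Psi(X^0,\xi,\omega)\big|\le C(\Lambda m)^C\,d^{\gamma}\log(2/d).
\]
\end{proposition}

All singular integrals in the proof are handled by one elementary lemma. For $z\in(0,2]$, call a function $b$ on $[0,3]$ \emph{$z$-localized at $t$} if
\[
\|b\|_{L^2(|u-t|\le2z)}\lesssim z^H\qquad\text{and}\qquad |b(u)|\lesssim z|u-t|^{H-3/2}\ \text{ for }|u-t|>2z .
\]
For instance, $G(s_1-\cdot)-G(s_0-\cdot)$ has this property when $s_0,s_1\in[t-z,t]$.

\begin{lemma}\label{lem:dyadic}
If $b$ is $z$-localized at $t$ and $\|w\|_{L^2(|u-t|\le y)}\lesssim y^q$ for all $y\ge z$, then
\[
\int_0^3|bw|\,du\lesssim z\sum_{k\ge0:\,2^kz\le3}(2^kz)^{H-1+q}.
\]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality on $\{|u-t|\le2z\}$ and on each of the sets $\{2^kz<|u-t|\le2^{k+1}z\}$, $k\ge1$.
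\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:TV}]
In this proof $\lesssim$ also hides powers of $\Lambda m$. By approximation, we may assume that $\Psi$ depends on finitely many coordinates of $\omega$ and is smooth with bounded derivatives. We write $\partial^\alpha\Psi$ for a derivative in $(x,\xi)$, evaluated at $(X^t,\xi,\omega)$. No derivative in $\omega$ will occur. Fix $t\in(0,1)$, let $\kappa=\fl t$, and for deterministic $b$ set
\[
I(b)=\int_0^3b(u)\sigma_{[u]}(dB_u-\vartheta\sigma_{[u]}du),\qquad R=I(G(\cdot-t)).
\]
Define $\tilde I$ like $I$, with $2\vartheta$ in place of $\vartheta$. Let $D,D^\perp$ be the Malliavin derivatives with respect to $W,W^\perp$, and put $D^B=\rho D+\bar\rho D^\perp$. We use the duality $E[F\int a\,dB]=E\int a_sD^B_sF\,ds$ for adapted $a$, see Nualart \cite[Section 1.3]{Nua}. We have
\begin{equation}\label{eq:D}
\begin{aligned}
D_sX^t&=\rho\sigma_{[s]}+I\big(G([\cdot]-s)\big),& D^\perp_sX^t&=\bar\rho\sigma_{[s]},\\
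D_sR&=\rho G(s-t)\sigma_s+\tilde I\big(G(\cdot-s)G(\cdot-t)\big),& D^\perp_sR&=\bar\rho G(s-t)\sigma_s .
\end{aligned}
\end{equation}

\emph{Step 1: removing derivatives from $\Psi$.} Let $\nabla_i$ be the derivative along the shift of $W$ by $\int_0^\cdot\varphi_i$, and $\nabla_\perp$ the derivative along the shift of $W^\perp$ by $s\mapsto s$. Call $Q$ a \emph{weight of size $a$} if $Q$ and its iterated derivatives of any fixed order in these directions are $\lesssim a$ in every $L^p$. Sizes multiply under products.

By the BDG inequality and lognormal moments, $I(b)$ and $\tilde I(b)$ are weights of size $\|b\|_{L^2}$. The following are weights of size one: $\sigma_s$, $X^t$, the inverse of $\nabla_\perp X^t=\bar\rho\int_0^3\sigma_{[u]}du$, and $\cE(k)=\exp(\int k\,dW-\frac12\|k\|_{L^2}^2)$ for $\|k\|_{L^2}\le C$. The chain rule gives
\[
\partial_x\Psi=(\nabla_\perp X^t)^{-1}\nabla_\perp\Psi,\qquad \partial_{\xi_i}\Psi=\nabla_i\Psi-(\nabla_iX^t)\,\partial_x\Psi .
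\]
Repeated Gaussian integration by parts therefore yields $|E[Q\,\partial^\alpha\Psi]|\lesssim a$ for weights $Q$ of size $a$ and $|\alpha|\le4$. We say that a sum of $\lesssim1$ such terms $Q\,\partial^\alpha\Psi$ \emph{has size $a$}.

\emph{Step 2: differentiating in $t$.} Let $A(t)=E\Psi(X^t,\xi,\omega)$. For small $\epsilon>0$,
\[
X^{t+\epsilon}-X^t=\int_t^{t+\epsilon}(\sigma_\kappa-\sigma_s)\,dB_s-\frac\vartheta2\int_t^{t+\epsilon}(\sigma_\kappa^2-\sigma_s^2)\,ds .
\]
Expand $\Psi$ to second order in this increment. Apply duality to the linear term, and It\^o's formula to the square of the stochastic integral. The martingale part of that square contributes $O(\epsilon^{3/2})$, again by duality. Since $D^B_sX^t\to\sigma_t+\rho R$ in $L^p$ as $s\downarrow t$, the continuous function $A$ has the bounded right derivative
\[
A'(t)=\tfrac12E\big[(\sigma_\kappa^2-\sigma_t^2)(\partial_x^2\Psi-\vartheta\partial_x\Psi)\big]+\rho E\big[(\sigma_\kappa-\sigma_t)(R\,\partial_x^2\Psi+\varphi(t)\cdot\partial_\xi\partial_x\Psi)\big].
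\]
Note that $|\varphi|+|\varphi'|\lesssim1$ on $[0,2]$. It is thus enough to bound the integral over $t$ of $|E[(\sigma_t^p-\sigma_\kappa^p)F]|$, where $p\in\{1,2\}$, $F=\Phi R^j$, $\Phi=\partial^\alpha\Psi$, $|\alpha|\le2$ and $j\in\{0,1\}$.

Write $\bar\sigma_p(s)=E\sigma_s^p$, so that $|\bar\sigma_p'(s)|\lesssim s^{\beta-1}$. For $s_0\le s_1\le t$ let $b=G(s_1-\cdot)-G(s_0-\cdot)$ and $k_\lambda=pG(s_0-\cdot)+p\lambda b$. The Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
\begin{aligned}
E[(\sigma_{s_1}^p-\sigma_{s_0}^p)F]={}&(\bar\sigma_p(s_1)-\bar\sigma_p(s_0))\,E[\cE(k_1)F]\\
&+p\,\bar\sigma_p(s_0)\int_0^1\!\!\int_0^{s_1}b(u)\,E[\cE(k_\lambda)D_uF]\,du\,d\lambda .
\end{aligned}
\end{equation}
Take $(s_0,s_1)=(\kappa,t)$. The first term has absolute integral $\lesssim d$ over $t$, as $\bar\sigma_p$ has bounded variation. For the second, fix $\lambda$ and put $\cE=\cE(k_\lambda)$ and $\psi(s)=E[\cE D_sF]$. Let $\pi(s)=((\fl s+d-s)/d)^{H-1/2}\ge1$, which has mean square $1/(2H)$ on each grid cell. We claim that for some $\psi_*$ independent of $s$, with $|\psi_*|\lesssim1$,
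\begin{equation}\label{eq:psi}
|\psi(s)-\psi_*|\lesssim t^{-2H}\pi(s)\,(t-s+d)^{2H},\qquad s<t .
\end{equation}
Given this, Lemma \ref{lem:dyadic} with $z=d$ and $q=2H+\frac12$ yields
\[
\Big|\int_0^t\big(G(t-s)-G(\kappa-s)\big)\psi(s)\,ds\Big|\lesssim t^{H+\frac12}-\kappa^{H+\frac12}+t^{-2H}d\sum_{2^kd\le3}(2^kd)^{3H-\frac12}.
\]
The integral of the right side over $t$ is $\lesssim d^{\min(3H+1/2,1)}\log(2/d)$, as required.

\emph{Step 3: proof of \eqref{eq:psi}.} Let $\mu(u)=|u-t|^{H-1/2}+|u-\kappa|^{H-1/2}+\pi(u)$. Then $\|\mu\|_{L^2(|u-t|\le y)}\lesssim y^H$ for $y\ge d$. We have $k_\lambda\lesssim\mu$ and
\[
\|G([\cdot]-u)\|_{L^2}\lesssim\pi(u),\qquad\|G(\cdot-u)G(\cdot-t)\|_{L^2}\lesssim|u-t|^{H-1/2}.
\]
So by \eqref{eq:D}, for $F_0=\cE R^j\partial_x\Phi$ and $u\le2$, both $D_uF_0$ and $D^\perp_uF_0$ have size $\mu(u)$. We use duality on $[0,2]$ and treat the integral over $[2,3]$ as a weight. This gives
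\begin{equation}\label{eq:weakI}
|E[F_0I(b)]|\lesssim\int_0^2|b|\mu\,du+\|b\|_{L^2[2,3]} .
\end{equation}
Now let $s<t$ and $z=t-s+d$. By \eqref{eq:D},
\begin{align*}
\psi(s)={}&E\big[F_0I(G([\cdot]-s))\big]+\rho E[F_0\sigma_{\fl s}]\\
&+jE\big[\cE\Phi\,\tilde I(G(\cdot-s)G(\cdot-t))\big]+\varphi(s)\cdot E[\cE R^j\partial_\xi\Phi].
\end{align*}
We compare each term with a quantity $\lesssim1$ that does not depend on $s$.

Compare the first term with $E[F_0R]$. The function $b=G([\cdot]-s)-G(\cdot-t)$ is $\pi(s)$ times a $z$-localized function, because $\int_s^tG(\fl u-s)^2du\lesssim d^{2H}\pi(s)^2+z^{2H}$. Also $\|b\|_{L^2[2,3]}\lesssim z$. By \eqref{eq:weakI} and Lemma \ref{lem:dyadic} with $q=H$, the difference is $\lesssim\pi(s)z^{2H}$.

Compare the second term with $\rho E[F_0\sigma_\kappa]$. We may assume $\kappa>0$, and then $\kappa\ge t/2$. Apply \eqref{eq:CM} to $F_0$ with $p=1$ and $(s_0,s_1)=(\fl s,\kappa)$. The first part is $\lesssim\kappa^\beta-\fl s^\beta\lesssim(z/t)^{2H}$. The second is $\lesssim z^{2H}$, by Lemma \ref{lem:dyadic} with $w=\mu$.

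In the third term, duality turns the contribution of $[t,2]$ into
\[
\int_t^2G(u-s)G(u-t)\,E\big[\sigma_uD^B_u(\cE\Phi)-2\vartheta\sigma_u^2\cE\Phi\big]du .
\]
The expectation is $\lesssim1$, because for $u>t$ we have $D_u\cE=0$ and $D_uX^t$ is a weight of size one. Replacing $s$ by $t$ gives a quantity $\lesssim1$, and changes the integral by $\lesssim\int_t^\infty(G(u-t)-G(u-s))G(u-t)\,du\lesssim z^{2H}$. Under the same replacement, the contribution of $[2,3]$ and the fourth term change by $\lesssim z$. This proves \eqref{eq:psi}.

\emph{Step 4: the case $\rho=0$.} Now only $j=0$ occurs, and the second and third terms vanish. Since $D^B=D^\perp$, the bound \eqref{eq:weakI} holds with $\mu=1$. Lemma \ref{lem:dyadic} with $q=\frac12$ improves the right side of \eqref{eq:psi} to $\pi(s)z^{H+1/2}$. The end of Step 2, with $q=H+1$, then gives the bound $d$.
\end{proof}

\section{Optimal stopping with the Euler scheme}\label{sec:stopping}

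In this section we carry the rate of Proposition \ref{prop:TV} over to the American put.

\subsection{Framework and main result}

Let $y_0$ be given by \eqref{eq:y0}, with the supremum over all $\mathbb F$-stopping times. A simulation only reveals the values of $(W,W^\perp,V)$ at grid times. Let $\mathbb G$ be the discrete filtration generated by these values. With $Z^h_t=e^{-rt}(K-S^h_t)^+$, define
\[
y_0^J=\sup\big\{E[Z^h_\tau]:\ \tau\text{ a grid-valued }\mathbb G\text{-stopping time}\big\}.
\]
Let $\bar y_0^J$ be the same supremum over grid-valued $\mathbb F$-stopping times.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\gamma$ be as in \eqref{eq:gamma}. For every $\varepsilon>0$ there is a constant $C$ such that, for all $J\ge1$ and $S_0,K>0$,
\[
|y_0-y_0^J|+|y_0-\bar y_0^J|\le CKJ^{-\gamma+\varepsilon}.
\]
\end{theorem}

The discounted price is a supermartingale, both in the model and in the scheme. By Jensen's inequality, postponing exercise to the next point of a grid of mesh $\ell$ therefore costs at most $rK\ell$. We use this repeatedly, first for the following consequence of the theorem.

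\begin{corollary}\label{cor:bounds}
Under Assumption \ref{ass}, let $N$ divide $J$ and put $t_n=nT/N$. Let $\tau$ be a $\mathbb G$-stopping time with values in $\{t_0,\dots,t_N\}$, and let $\mathsf M$ be a $\mathbb G$-martingale with $\mathsf M_0=0$. Then
\[
E[Z^h_\tau]-CKJ^{-\gamma+\varepsilon}\le y_0\le E\Big[\max_{n\le N}(Z^h_{t_n}-\mathsf M_{t_n})\Big]+\frac{rKT}N+CKJ^{-\gamma+\varepsilon}.
\]
\end{corollary}

\begin{proof}
We have $E[Z^h_\tau]\le y_0^J$. By postponing exercise, $y^J_0$ exceeds the value with $N$ dates by at most $rKT/N$. The latter value is bounded by the expected maximum, by optional sampling as in Rogers \cite{Rog}. Now apply Theorem \ref{thm:main}.
\end{proof}

The corollary applies to the signature rules and martingales of \cite{BPS}, once their coefficients are fixed and they are evaluated on paths of this scheme. The constant does not depend on the truncation level or on the training sample.

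By homogeneity we take $K=1$ from now on, and write $x_0=\log S_0$. It is pointed out in \cite[Section 4.1]{BPS} that information between grid points can matter in non-Markovian problems. The next lemma, proved in Appendix \ref{app}, shows that it does not affect our rate.

\begin{lemma}\label{lem:info}
We have $0\le\bar y_0^J-y_0^J\le Ch$.
\end{lemma}

\subsection{The time value near the exercise boundary}

By a \emph{log-price} we mean a process $X_s=rs+\mathsf M_s-\frac12\langle\mathsf M\rangle_s$ on an interval $[0,\theta]$, where $\mathsf M$ is a continuous local martingale starting at zero. Its \emph{time value} is
\[
u(x)=\sup_{\tau\le\theta}E\big[e^{-r\tau}(1-e^{x+X_\tau})^+\big]-(1-e^x).
\]
The supremum is convex and $1$-Lipschitz in $e^x$. Hence $u$ is nondecreasing and convex in $x$, and $(e^x-1)^+\le u(x)\le e^x$. The same holds if exercise is restricted to the grid, which changes $u$ by at most $rh$.

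The following lemma converts a perturbation of the path into a shift of $x$. Where $u$ is flat, this is much better than an additive error. The discounted prices need not be true martingales.

\begin{lemma}\label{lem:compare}
Let $X^0,X^+,X^-$ be log-prices in a common filtration, with time values $u^0,u^+,u^-$. For all $z>0$ and $x^\pm\in\mathbb R$,
\[
u^0\Big(\frac{x^++x^-}2-z\Big)\le\frac{u^+(x^+)+u^-(x^-)}2+P\Big(\sup_{s\le\theta}\Big(X^0_s-\frac{X_s^++X_s^-}2\Big)\ge z\Big).
\]
\end{lemma}

\begin{proof}
Let $\varsigma_n$ be the first time at which $X^0-\frac12(X^++X^-)$ reaches $z$, or one of the three quadratic variations reaches $n$. Replacing a stopping time $\tau$ by $\tau'=\tau\wedge\varsigma_n$ changes the expected payoff by at most $P(\varsigma_n<\theta)$. The stopped discounted prices are martingales, so for each of the three processes
\[
E\big[e^{-r\tau'}(1-e^{x+X_{\tau'}})^+\big]+e^x=E\big[e^{-r\tau'}\max(1,e^{x+X_{\tau'}})\big].
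\]
Use that $y\mapsto\max(1,e^y)$ is nondecreasing and convex, and let $n\to\infty$.
\end{proof}

For the exact model with exercise on the grid, define $Y_T(x)=(1-e^x)^+$ and
\[
Y_t(x)=\max\big\{(1-e^x)^+,\ e^{-rh}E_t[Y_{t+h}(x+X_{t,t+h})]\big\}.
\]
Then $Y_t(x)$ is a function of $(t,x,f_t)$, it is $1$-Lipschitz in $x$, and $|y_0-Y_0(x_0)|\le rh$. Put $u_t(x)=Y_t(x)-(1-e^x)$ and $U_t=\min(u_t,10)$. The cap only serves to make $U$ bounded, and it is inactive for $x\le2$. Note that $U_t(x)\le1$ implies $x\le\log2$. It is optimal to continue as long as $U>0$.

Below, $c>0$ is an arbitrary fixed exponent, $t$ is a grid time, $\theta=T-t$, and $\ell$ is a positive multiple of $h$. For a grid-valued $\mathbb F$-stopping time $\tau$ in $[t,t+\ell]$ set
\[
\Pi(\tau,x)=E_t\big[e^{-r\ell}U_{t+\ell}(x+X_{t,t+\ell})1_{\{\tau=t+\ell\}}-(1-e^{-r(\tau-t)})\big].
\]
If $x\le1$ and $\ell\lesssim h^c$, then up to a negligible term
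\begin{equation}\label{eq:DP}
U_t(x)=\max_\tau\Pi(\tau,x),
\end{equation}
and the first zero of $U$, capped at $t+\ell$, attains the maximum. Indeed, stop the discounted price when $|X_{t,\cdot}|$ reaches $1$, which w.o.p.\ does not happen before $t+\ell$. Adding this bounded martingale to the dynamic programming equation for $Y$ gives \eqref{eq:DP}. The same argument applies if some of the steps follow the Euler scheme.

\begin{proposition}\label{prop:reg}
Let $\partial_x$ denote the right derivative.
\begin{itemize}
\item[(a)] If $\ell\le\theta/2$, then $|Y_{t+\ell}(x)-Y_t(x)|\le L\sqrt\ell$ and
\[
U_t(x-L\sqrt\ell)-Ch\le U_{t+\ell}(x)\le U_t(x+L\sqrt\ell)+Ch .
\]
\item[(b)] If $a:=\max(U_t(x),h)\le\theta h^c$, then $\partial_xU_t(x)\le L\sqrt a$.
\item[(c)] If $r>0$ and $h\le U_t(x)\le\theta h^c$, then $\partial_xU_t(x)\ge\sqrt{U_t(x)}/L$.
\end{itemize}
\end{proposition}

\begin{proof}
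(a) The variable $\Gamma(s)=\int_t^{t+\ell}G(t+\ell+s-u)\,dW_u$ is centered Gaussian, with standard deviation $\lesssim\min(\ell^H,\sqrt\ell\,s^{H-1/2})$. Put $f^\pm(s)=f_t(s+\ell)e^{\pm\Gamma(s)}$. Then $f^+=f_{t+\ell}$, and $f^-$ arises by reflecting the increments of $W$ on $[t,t+\ell]$. Write $u^\pm_{t+\ell}$ for $u_{t+\ell}$ computed from the curve $f^\pm$. With $q=1-\ell/\theta$, let $X^0,X^\pm$ be the log-prices on $[0,\theta]$ driven by $B'$ with volatilities
\[
\sigma^0_s=f_t(s)e^{V'_s},\qquad \sigma_s^\pm=\sqrt q\,f^\pm(qs)\,e^{q^HV'_s}.
\]
Let $u^0,u^\pm$ be their time values given $\mathcal F_{t+\ell}$. By Brownian scaling, the put with horizon $\theta-\ell$ and curve $f^\pm$ equals the put with horizon $\theta$, volatility $\sigma^\pm$ and interest rate $qr$. Raising the rate to $r$ lowers its value. Hence
\[
u^\pm\le u^\pm_{t+\ell}+rh,\qquad u^0\ge u_t .
\]
Since $0\le qs+\ell-s\le\ell$, Lemma \ref{lem:moments} bounds $f_t(qs+\ell)-f_t(s)$ by $C\min(\ell^\beta,\ell s^{\beta-1})$ in every $L^p$. The norm of this difference in $L^2[0,\theta]$ is thus of order $\ell^{1/2+\beta}$. The factors $\sqrt q$ and $q^H$ contribute $\ell/\sqrt\theta$. The norms of $\Gamma$ and $\Gamma^2$ are of order at most $\sqrt\ell$ and $\ell^{1/2+H}$. The terms linear in $\Gamma$ cancel in $\sigma^++\sigma^-$ and in $(\sigma^+)^2+(\sigma^-)^2$. So the BDG inequality gives
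\begin{equation}\label{eq:couple}
\sup_s|X_s^\pm-X_s^0|\prec\sqrt\ell,\qquad \sup_s\Big|\frac{X^+_s+X^-_s}2-X^0_s\Big|\prec\sqrt\ell\,\Big(\ell^\beta+\sqrt{\ell/\theta}\Big).
\end{equation}
Lemma \ref{lem:compare}, with $X^+$ in both roles, gives the lower bound on $U_{t+\ell}$. For the upper bound, compare the volatilities $f^+e^{V'}$ and $\sigma^0$ on $[0,\theta-\ell]$, without rescaling. The log-prices again differ by $\prec\sqrt\ell$, and the value increases with the horizon. The same two couplings give the bound for $Y$, since the payoff is $1$-Lipschitz in $x$.

(b) Let $\ell$ be $a$ rounded up to the grid. Put $x^+=x+X_{t,t+\ell}$, and let $x^-$ be the same variable after the reflection of $W$. The pairs $(x^\pm,f^\pm)$ have the same law given $\mathcal F_t$, and
\[
\tfrac12(x^++x^-)-x-\bar\rho\,\sigma_t(W^\perp_{t+\ell}-W^\perp_t)\prec\ell^{1/2+\beta}.
\]
We have $1/\sigma_t\prec1$, while $\ell^\beta+\sqrt{\ell/\theta}$ is bounded by a positive power of $h$. On the event $\{W^\perp_{t+\ell}-W^\perp_t\ge\sqrt\ell\}$, Lemma \ref{lem:compare} and \eqref{eq:couple} therefore give
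\[
u_t(x+\sqrt\ell/L)\le\tfrac12\big(u^+_{t+\ell}(x^+)+u^-_{t+\ell}(x^-)\big)+Ch .
\]
This event is independent of $\mathcal F_t$ and has probability greater than $0.15$. The right side is nonnegative, and the supermartingale property gives
\[
E_t[u^\pm_{t+\ell}(x^\pm)]\le e^{r\ell}(u_t(x)+1)-1\lesssim a .
\]
Hence $u_t(x+\sqrt\ell/L)\lesssim a$, and (b) follows from convexity.

(c) Let $a=U_t(x)$ and choose $x'<x$ with $U_t(x')=a/2$. Choose $\ell\lesssim a$ with $r\ell\ge a+Ch$, where $C$ is the constant in (a). By \eqref{eq:DP}, \eqref{eq:strong} and (a), up to a negligible term,
\[
a/2\le\big(U_t(x'+L\sqrt\ell)+Ch-r\ell\big)^+ .
\]
Since $a\ge h$, this forces $U_t(x'+L\sqrt\ell)>a$. So $x-x'\le L\sqrt\ell$, and convexity gives $\partial_xU_t(x)\ge a/(2L\sqrt\ell)$.
\end{proof}

We record two consequences. Let $s\in[t,t+\ell]$ be a grid time and $y-x\prec\sqrt\ell$. Part (b), with $c/2$ in place of $c$, shows that $\sqrt{\max(U_t,h)}$ is $L$-Lipschitz in the relevant range. Together with (a), this gives
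\begin{equation}\label{eq:sqrt}
\sqrt{U_s(y)}-\sqrt{U_t(x)}\prec\sqrt\ell\qquad\text{if }U_t(x)+\ell\le\theta h^c .
\end{equation}
Applying this at the point where $U_t=a$ and using monotonicity, we get w.o.p.
\begin{equation}\label{eq:stay}
U_s(y)\ge a/2\qquad\text{if }U_t(x)\ge a\text{ and }\ell h^{-c}\le a\le\theta h^c .
\end{equation}
So a put with time value $a$ is not exercised within a time much shorter than $a$. The next lemma is a converse, and it holds for every rule that is not too costly.

\begin{lemma}\label{lem:kill}
Let $r>0$ and $h\le a\le\ell\le\theta h^c$. If $U_t(x)\le a$ and $\Pi(\tau,x)\ge-a$, then $P_t(\tau=t+\ell)\prec\sqrt{a/\ell}$.
\end{lemma}

\begin{proof}
Let $A=\{\tau=t+\ell\}$ and $U_*=U_{t+\ell}(x+X_{t,t+\ell})$. By \eqref{eq:sqrt}, $U_*\prec\ell$ and $U_t(x+\sqrt a)\prec a$. Using the same rule $\tau$ from the higher starting point, we obtain from \eqref{eq:DP}
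\[
0\le\Pi(\tau,x+\sqrt a)-\Pi(\tau,x)\prec a .
\]
On $\{U_*\ge h\}$, convexity and Proposition \ref{prop:reg}(c) show that this shift raises $U_*$ by at least $\sqrt{aU_*}/L$. Hence $E_t[\sqrt{U_*}\,1_{A\cap\{U_*\ge h\}}]\prec\sqrt a$, and so $E_t[U_*1_A]\prec\sqrt{a\ell}$. Finally, $\Pi(\tau,x)\ge-a$ implies $(1-e^{-r\ell})P_t(A)\le E_t[U_*1_A]+a$.
\end{proof}

\subsection{From blocks to the American put}

We first discretize only one period, on which the time to maturity is of constant order. Fix $\delta\in(0,\beta/5]$ and put $M=h^{-\delta}$. Let $t_-<t_+$ be grid times with $t_+-t_-\le\Theta:=T-t_+$. Let $\hat X$ follow the Euler scheme until $t_+$ and the exact model afterwards. Define $\hat Y,\hat U,\hat\Pi$ from $\hat X$ as above. The error $\Delta_t=\hat Y_t-Y_t$ vanishes for $t\ge t_+$. Set
\[
\cD(a)=\sup\{|\Delta_t(x)|:\ t\ge t_-,\ U_t(x)\le a\},\qquad \cD=\sup_{t\ge t_-,\,x}|\Delta_t(x)| .
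\]

\begin{proposition}\label{prop:epoch}
Uniformly in $t_\pm$, we have $\cD\prec\lambda_*:=M^6h^\gamma/\sqrt\Theta$.
\end{proposition}

The proof uses the following form of Proposition \ref{prop:TV}.

\begin{lemma}\label{lem:oneblock}
Let $Mh\le a\le\Theta/M^3$, let $\ell$ be $a/M$ rounded up to the grid, and for $t\ge t_-$ put
\[
\mathcal R_t(x)=\Delta_t(x)-e^{-r\ell}E_t[\Delta_{t+\ell}(x+\hat X_{t,t+\ell})].
\]
Suppose that $\cD(a)\prec a/M$. Then
\begin{itemize}
\item[(i)] $\mathcal R_t(x)\prec h^\gamma/\sqrt\ell$ whenever $U_t(x)\ge a$;
\item[(ii)] $\mathcal R_t(x)\prec(h/\ell)^\gamma\,U_t(x)$ whenever $a\le U_t(x)\le\Theta/\sqrt M$.
\end{itemize}
If $r=0$, the bound in (i) holds for all $x$, without the hypothesis on $\cD(a)$.
\end{lemma}

\begin{proof}
We may assume $t<t_+$. By the hypothesis and monotonicity, w.o.p.\ $\hat U>0$ wherever $U\ge a/2$. By \eqref{eq:stay}, w.o.p.\ $U\ge a/2$ throughout $[t,t+3\ell]$, along each of the paths considered below. So neither problem calls for exercise there. If $r=0$, continuing is always optimal. In both cases, up to a negligible term,
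\[
\mathcal R_t(x)=e^{-3r\ell}E_t\big[Y_{t+3\ell}(x_1)-Y_{t+3\ell}(x_2)\big],
\]
where $x_1=x+\hat X_{t,t+\ell}+X_{t+\ell,t+3\ell}$ and $x_2=x+X_{t,t+3\ell}$.

Condition on $\mathcal F_t$ and rescale $[t,t+3\ell]$ to $[0,3]$. We are then in the setting of Section \ref{sec:TV}, with $d=h/\ell$, $\vartheta=\sqrt\ell$, kernel $\ell^HG$ and $g=f_t(\ell\,\cdot)$. Lemma \ref{lem:moments} gives $\Lambda\prec1$. The points $x_1$ and $x_2$ equal $x+3r\ell+\sqrt\ell X^s$ for $s=\min(1,(t_+-t)/\ell)$ and $s=0$, respectively.

The function $Y_{t+3\ell}$ depends on the block through $f_{t+3\ell}(s)$, that is, through Wiener integrals of $u\mapsto G(t+3\ell+s-u)$. On $[t,t+2\ell]$, replace this kernel by its Taylor polynomial of degree $m-1$ at $t+\ell$. The singularity is at distance at least $2\ell$ from that point, and the binomial series bounds the error by $C\ell^{H-1/2}2^{-m}$, uniformly in $s$. Take $m=\lceil\log_2(1/h)\rceil$. By the BDG inequality, $Y_{t+3\ell}(y)$ changes by $\prec h$, uniformly in $y$. After this change it is, given $\mathcal F_t$, a measurable function of $(y,\xi,\omega)$.

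By Proposition \ref{prop:reg}(a), $Y_{t+3\ell}(x_i)-Y_t(x)\prec\sqrt\ell$. Truncate this difference at $\pm L\sqrt\ell$ and apply Proposition \ref{prop:TV}. We get $\mathcal R_t(x)\prec(h/\ell)^\gamma\sqrt\ell+h$, which implies (i) because $\gamma\le1$.

For (ii), write $Y=U+1-e^y$. As in the proof of \eqref{eq:DP}, the localized terms $e^{x_1}$ and $e^{x_2}$ have the same conditional mean. So $Y$ can be replaced by $U$ in the formula for $\mathcal R_t(x)$. By \eqref{eq:sqrt}, w.o.p.\ $U_{t+3\ell}(x_i)\le2U_t(x)$. Truncate at $3U_t(x)$ and apply Proposition \ref{prop:TV} again. The additional error $h$ is at most $(h/\ell)^\gamma\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:epoch}]
By \eqref{eq:strong} we have $\cD\prec\sqrt\Theta$, which suffices if $\Theta<M^4h$. So assume $\Theta\ge M^4h$, and put $a_*=\Theta/M^3$. For $a=a_*$, at most $\lceil M^4\rceil$ blocks are needed to reach $t_+$, and the bound in Lemma \ref{lem:oneblock}(i) is at most $M^2h^\gamma/\sqrt\Theta$. For $r=0$, summing over these blocks proves the claim. From now on let $r>0$.

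\emph{Step 1: far from the boundary.} Let $z=Lh^\beta\sqrt\Theta$. Lemma \ref{lem:compare} and \eqref{eq:strong} give
\[
U_t(x-z)-Ch\le\hat U_t(x)\le U_t(x+z)+Ch .
\]
By Proposition \ref{prop:reg}(b), it follows that $\cD(a_*)\prec h^\beta\Theta+h\le2a_*/M$. So Lemma \ref{lem:oneblock} applies with $a=a_*$. From any starting point, iterate it along $\hat X$ until the first block endpoint at which $U\le a_*$ or $t_+$ has been reached. This shows, for deterministic $\lambda$, that
\begin{equation}\label{eq:top}
\cD(a_*)\prec\lambda\quad\Longrightarrow\quad\cD\prec\lambda+\lambda_* .
\end{equation}
In particular $\cD\prec h^\beta\Theta+\lambda_*$, and we are done if $\lambda_*\ge h^\beta\Theta$. Otherwise
\begin{equation}\label{eq:hyp}
\cD\prec\lambda\quad\text{for some deterministic }\lambda\in[\lambda_*,a_*/M].
\end{equation}
Note that $\lambda\ge h$. We now show that any such bound improves itself.

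\emph{Step 2: at the boundary.} We claim that \eqref{eq:hyp} implies $\cD(M\lambda)\prec\lambda/\sqrt M$. Let $U_t(x)\le a:=M\lambda$, and let $\ell$ be $Ma$ rounded up to the grid. The points $x+\hat X_{t,t+\ell}$ and $x+X_{t,t+\ell}$ differ by $\prec h^\beta\sqrt\ell$. Between them, $U_{t+\ell}\prec\ell$ by \eqref{eq:sqrt}, so its slope is $\prec\sqrt\ell$. Hence, for every $\tau$,
\begin{equation}\label{eq:PiPi}
\hat\Pi(\tau,x)-\Pi(\tau,x)\prec h^\beta\ell+\lambda P_t(\tau=t+\ell),
\end{equation}
where $h^\beta\ell\le\lambda/M$. The right side is at most $2a/M$, and $U,\hat U\ge0$. So the optimal rules of both problems satisfy $\Pi(\tau,x)\ge-a$. By Lemma \ref{lem:kill}, both have $P_t(\tau=t+\ell)\prec M^{-1/2}$. The claim follows from \eqref{eq:PiPi} and \eqref{eq:DP}.

\emph{Step 3: intermediate scales.} Assume \eqref{eq:hyp} and let $M\lambda\le a\le a_*$. We claim, for deterministic $\lambda'$, that
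\begin{equation}\label{eq:scale}
\cD(a)\prec\lambda'\quad\Longrightarrow\quad\cD(Ma)\prec\lambda'+\lambda/\sqrt M+M^6h^\gamma .
\end{equation}
Let $t<t_+$ and $U_t(x)\le Ma$. The hypothesis of Lemma \ref{lem:oneblock} holds by \eqref{eq:hyp}. Iterate the lemma along $\hat X$ until the first block endpoint at which $U\le a$, using at most $n=\lceil M^3\rceil$ blocks. Their total length $n\ell$ is comparable to $M^2a\le\Theta/M$. By \eqref{eq:sqrt}, $U\prec M^2a\le M^3\ell$ during this time. So by part (ii) each block contributes $\prec M^3h^\gamma$, and all blocks together contribute $\prec M^6h^\gamma$.

If the level $a$ is reached, the remaining error is at most $\cD(a)$. Otherwise it is at most $\cD$, and we must show that this case has conditional probability $\prec M^{-1/2}$. On $[t,t+n\ell]$ we have $\hat X_{t,\cdot}-X_{t,\cdot}\prec h^\beta M\sqrt a$. If the level is not reached, \eqref{eq:stay} thus shows that w.o.p.
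\[
U_s(x+\sqrt a+X_{t,s})\ge U_s(x+\hat X_{t,s})\ge a/2
\]
at all grid times $s$ in this interval. So the optimal rule of the exact model, started from $x+\sqrt a$, continues until $t+n\ell$. By \eqref{eq:sqrt}, w.o.p.\ $U_t(x+\sqrt a)\le4Ma$. Lemma \ref{lem:kill} now gives the required probability, and \eqref{eq:scale} follows.

\emph{Step 4: conclusion.} Start from Step 2 and apply \eqref{eq:scale} for $a=M\lambda,M^2\lambda,\dots$, as long as $a\le a_*$. This takes $O(1/\delta)$ applications and yields $\cD(a_*)\prec\lambda/\sqrt M+\lambda_*$. By \eqref{eq:top}, the bound \eqref{eq:hyp} then holds with $\max(\lambda/\sqrt M,\lambda_*)$ in place of $\lambda$. After $O(1/\delta)$ such rounds we reach $\lambda_*$. The total number of steps is bounded independently of $h$ and $t_\pm$, so the factors $L$ accumulate only to a fixed power.
\end{proof}

It remains to add up the periods.

\begin{proof}[Proof of Theorem \ref{thm:main}]
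Let $s_{-1}=T$ and $s_i=(T-2^ih)^+$ for $i\ge0$. Let $y^{(i)}$ be the value, over grid-valued $\mathbb F$-stopping times, when the scheme is used on $[0,s_i]$ and the exact model afterwards. Then $y^{(-1)}=\bar y_0^J$, and $y^{(i)}=Y_0(x_0)$ as soon as $2^i\ge J$.

For $i\ge0$ take $t_-=s_{i+1}$, $t_+=s_i>0$ and $\Theta=2^ih$. The problems $y^{(i)}$ and $y^{(i+1)}$ agree before $t_-$, and at that time their values are $\hat Y_{t_-}$ and $Y_{t_-}$. Therefore
\[
|y^{(i)}-y^{(i+1)}|\le E\big|\Delta_{t_-}(x_0+X^h_{0,t_-})\big| .
\]
Proposition \ref{prop:epoch} gives $\Delta_{t_-}\prec M^6h^\gamma/\sqrt\Theta$. For $i=-1$ the same holds with $\Theta=h$, by \eqref{eq:strong}.

If $|x|\ge L\sqrt\Theta$, then w.o.p.\ neither price started from $e^x$ at time $t_-$ reaches the strike before $T$. Stopping at the strike shows that both values equal $(1-e^x)^+$ up to a negligible term. So $\Delta_{t_-}(x)$ is negligible for such $x$. Moreover,
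\[
P\big(|x_0+X^h_{0,t_-}|\le L\sqrt\Theta\big)\lesssim L\sqrt\Theta,\qquad\text{uniformly in }x_0 .
\]
For $t_-\ge T/2$ this holds because, given $W$, the variable $X^h_{0,t_-}$ is Gaussian with variance $\bar\rho^2\int_0^{t_-}\sigma_{\fl s}^2ds$, which has bounded negative moments. For $t_-<T/2$ it is trivial, as then $\Theta\ge T/4$.

Thus each of the $O(\log J)$ differences is $\lesssim L^2M^6h^\gamma$. Since $\varepsilon$ and $\delta$ are arbitrarily small and $|y_0-Y_0(x_0)|\le rh$, the bound for $\bar y_0^J$ follows. Lemma \ref{lem:info} gives the bound for $y_0^J$.
\end{proof}

\section{Optimality of the exponent at zero interest rate}\label{sec:sharp}

We close by showing that the exponent $3H+\frac12$ in Theorem \ref{thm:main} cannot be raised in general. The proof adapts the moment computations behind the lower bounds of Gassiat \cite{Gas} and Friz et al.\ \cite{FSW}.

\begin{proposition}\label{prop:sharp}
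Let Assumption \ref{ass} hold with $r=0$, $\rho\ne0$ and $H<1/6$. For each fixed strike,
\[
\sup_{S_0>0}|y_0-y_0^J|=J^{-(3H+1/2)+o(1)}\qquad\text{as }J\to\infty .
\]
\end{proposition}

\begin{proof}
Only the lower bound remains to be shown. Write $X=X_{0,T}=\mathsf M-\frac12Q$, where $\mathsf M=\int_0^T\sigma\,dB$ and $Q=\int_0^T\sigma^2dt$. Then $E[X^2]=E[Q]-E[\mathsf MQ]+\frac14E[Q^2]$, and likewise for the scheme. Let $\bar\sigma_p(t)=E\sigma_t^p$ and $k(s,t)=E[V_sV_t]$. For $s\le t$ we have $k(s,t)=\int_0^sG(v)G(t-s+v)\,dv$. So $k(\cdot,t)$ increases on $[0,t]$ and decreases afterwards.

The integrands $\bar\sigma_2(t)$ of $E[Q]$ and $\bar\sigma_2(s)\bar\sigma_2(t)e^{4k(s,t)}$ of $E[Q^2]$ thus have uniformly bounded variation in each variable. Hence the scheme changes these two terms by $O(h)$. By duality,
\[
E[\mathsf MQ]=2\rho\int_0^T\bar\sigma_2(t)\int_0^tG(t-s)\bar\sigma_1(s)e^{2k(s,t)}ds\,dt .
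\]
For the scheme, $t$ is replaced by $\fl t$ throughout the outer integrand, and $s$ by $\fl s$ in $\bar\sigma_1$ and $k$. The outer integrand has bounded variation in $t$, as one sees by substituting $v=t-s$ and noting that $k(t-v,t)$ increases in $t$. Replacing $t$ by $\fl t$ therefore costs $O(h)$. So does replacing $\bar\sigma_1(s)$ by $\bar\sigma_1(\fl s)$, because $\bar\sigma_1$ has bounded variation and $\int_0^TG(\fl t-s)\,dt$ has integral $O(h)$ over each cell in $s$. What remains of the error is
\[
2\rho\int_0^T\bar\sigma_2(\fl t)\int_0^{\fl t}G(\fl t-s)\bar\sigma_1(s)\big(e^{2k(s,\fl t)}-e^{2k(\fl s,\fl t)}\big)ds\,dt .
\]
The integrand is nonnegative. For a grid time $t\ge2h$ and $s\in[t-h/2,t)$,
\[
k(s,t)-k(\fl s,t)\ge\int_0^hG(v)\big(G(v+h/2)-G(v+h)\big)dv\gtrsim h^{2H}.
\]
These $s$ alone contribute $\gtrsim h^{3H+1/2}$. Since $\gamma=3H+\frac12<1$, we obtain $|E[X^2]-E[(X^h_{0,T})^2]|\gtrsim h^\gamma$ for small $h$.

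Choose $\chi\in C_c^2(\mathbb R)$ with $0\le\chi(y)\le y^2$, with $\chi(y)=y^2$ for $|y|\le L$, and with $\|\chi''-\chi'\|_{L^1}\lesssim L^2$. Replacing the square by $\chi$ changes both expectations negligibly. Integration by parts gives
\[
\chi(y)=\int_{\mathbb R}(\chi''-\chi')(v)\,(1-e^{y-v})^+dv .
\]
For $r=0$, the values $y_0$ and $y_0^J$ are European put prices. Taking expectations in the last display therefore gives $h^\gamma\lesssim L^2\sup_{S_0}|y_0-y_0^J|$.
\end{proof}

\appendix
\section{Technical details for Section \ref{sec:stopping}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:info}]
The first inequality is clear. Define $Y^h,U^h$ like $Y,U$, with the Euler dynamics on all of $[0,T]$. They depend on $f_t(s)$ only for $s$ on the grid. We approximate these values by the $\mathcal G_t$-measurable quantities $\tilde f_t(0)=\sigma_t$ and
\[
\tilde f_t(s)=\zeta(t+s)\exp\Big(\int_0^tG(t+s-\fl u)\,dW_u\Big),\qquad s=h,2h,\dots
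\]
The error in the exponent has standard deviation $\lesssim hs^{H-1}$, and $h\sum_{j\ge1}h^2(jh)^{2H-2}\lesssim h^{2H+1}$. So the Euler log-prices built from $f_t$ and $\tilde f_t$ differ by $\prec h^{H+1/2}$.

Let $\tilde U_t$ be the capped time value for $\tilde f_t$, and put $z=h^{(1+H)/2}$. By Lemma \ref{lem:compare} there is a constant $C_1$ such that, w.o.p.,
\[
\tilde U_t(x-z)\le U^h_t(x)+C_1h,\qquad U^h_t(x-z)\le\tilde U_t(x)+C_1h .
\]
Let $\tau$ be the first grid time with $\tilde U_t(x_0+X^h_{0,t}-z)\le C_1h$, capped at $T$. This is a $\mathbb G$-stopping time. Before $\tau$ we have $U^h>0$ along the path, w.o.p. Hence, up to a negligible term,
\[
\bar y_0^J-E[Z^h_\tau]\le E\big[U^h_\tau(x_0+X^h_{0,\tau})1_{\{\tau<T\}}\big].
\]
It therefore suffices to show that, w.o.p., $U^h_t(x-2z)\le2C_1h$ implies $U^h_t(x)\lesssim h$ for all $t<T$ and $x$.

Under this hypothesis $x\le1$, and \eqref{eq:DP} with $\ell=h$ gives
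\[
E_t\big[U^h_{t+h}(x-2z+X^h_{t,t+h})\big]\lesssim h .
\]
The function $U^h_{t+h}$ is determined by $W$. Given $W$ and $\mathcal F_t$, the increment $X^h_{t,t+h}$ is Gaussian with variance $\bar\rho^2\sigma_t^2h$. Since $z/(\sigma_t\sqrt h)\prec h^{H/2}$, shifting it by $2z$ multiplies its density by at most $2$, outside a set of negligible probability under the shifted law. As $0\le U^h\le10$, we obtain $E_t[U^h_{t+h}(x+X^h_{t,t+h})]\lesssim h$. By \eqref{eq:DP} again, $U_t^h(x)\lesssim h$.
\end{proof}

\end{document}
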